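\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\e}{\mathrm{e}}
\DeclareMathOperator{\Prob}{P}
\DeclareMathOperator{\Mean}{E}
\DeclareMathOperator{\Var}{Var}
\newcommand{\step}[1]{\smallskip\noindent\emph{\underline{#1}}.}
\newcommand{\pf}[1]{\medskip\noindent\emph{Proof of #1}.}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\numberwithin{equation}{section}

\title{On the Variance of Optimal Group Testing Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In binomial Group Testing, $n$ items that are defective independently with probability $p$ must be classified without error by pooled tests. Čižikovienė and Skorniakov showed that the number of tests of the Pairwise Testing Algorithm (PTA) is asymptotically normal with variance linear in $n$. They also suggested that a slightly larger mean may be worth accepting in return for a smaller variance.

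We bound what this exchange can achieve over all adaptive algorithms, including randomized and non-nested ones. For every fixed $p$ below Ungar's cutoff $\frac{3-\sqrt5}{2}$, a mean within $o(\sqrt n)$ of the optimum forces a variance of order at least $n$, and bounded variance costs at least order $\sqrt{n\ln n}$ extra tests. For $1-\frac{\sqrt2}{2}\le p<\frac{3-\sqrt5}{2}$ both orders are attained. At the cutoff itself we find every distribution that the number of tests of an optimal algorithm can have. There PTA has the largest variance, and the possible limit laws are exactly those of Brownian motion stopped no later than time $2\sqrt5-4$.
\end{abstract}

\section{Introduction}\label{s:intro}

\emph{Group Testing} (GT) finds the defective members of a set by examining pools of items. A test is positive if its pool contains a defective, and negative otherwise. Dorfman \cite{Dorfman} proposed the method for blood screening in 1943, and \cite{AJS} surveys its later development. We work in the binomial model.
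\begin{itemize}
\item[] \underline{A1}: each of $n$ items is defective with probability $p=1-q\in(0,1)$, independently of the others.
\item[] \underline{A2}: every test gives the correct answer, whatever the size of its pool.
\end{itemize}
An \emph{algorithm} chooses pools adaptively and must always classify all items correctly. It may use randomization and may perform needless tests. Write $E_n(p)$ for the least possible mean number of tests, and call an algorithm \emph{optimal} if it attains this value.

Work on this model has concentrated on the mean. In 1960, Ungar \cite{Ungar} showed that individual testing is optimal above the cutoff $p_U=\frac{3-\sqrt5}{2}$. In 1988, Yao and Hwang \cite{YH88} showed that $E_n(p)$ increases with $p$ below the cutoff. In 1990, they proved that the Pairwise Testing Algorithm (PTA) has the least mean among nested algorithms for $1-\frac{\sqrt2}{2}\le p\le p_U$ \cite{YH90}. (A nested algorithm keeps testing inside a positive pool until it finds a defective.) For smaller $p$, Brier et al.\ \cite{Brier} designed efficient non-nested algorithms.

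Fluctuations have been studied one procedure at a time. Aldridge \cite{Aldridge} proved concentration for a binary splitting algorithm, and Armendáriz et al.\ \cite{Armendariz} computed the variance of a multistage scheme. Čižikovienė and Skorniakov \cite{CS} obtained the moment generating function, the variance and the limit theorems for PTA. Their first motivation was that a practitioner may prefer an algorithm with a slightly worse mean if its variance is much smaller. This raises the question of how much variance can be removed, and at what price. We know of no earlier lower bound for this trade-off.

We give such a bound for every $p<p_U$. It requires no knowledge of the optimal algorithm or of the value of $E_n(p)$. We show that its order is exact when $p\ge 1-\frac{\sqrt2}{2}$. At $p=p_U$ both the bound and asymptotic normality can fail for optimal algorithms, and we describe all the distributions that occur.

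Section \ref{s:results} states the results. Section \ref{s:discussion} discusses their meaning, the origin of the methods and the remaining gaps. The proofs are in the appendix.

\section{Results}\label{s:results}

We describe PTA in \emph{stages}. A stage tests two unclassified items together and, after a positive answer, tests one of them alone. If that item is good, its partner is defective. If it is defective, its partner goes back among the unclassified items. Stages continue while at least two items remain, and a last item is tested alone. A \emph{stopped PTA} may decide before any stage, using past answers and its own randomness, to test all remaining items individually.

Let $T_n$ be the number of tests of PTA, and put
\[
\mu=\mu(p)=\frac{2-q^2}{1+q},\qquad
\sigma^2=\frac{pq\,(q^3+3q^2+5q+4)}{(1+q)^3}.
\]
We use the following facts.

\begin{thm}[\cite{CS}, Section 2 and Appendix]\label{t:CS}
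We have
\[
\Mean T_n=n\mu+(1-\mu)\frac{1-(-q)^n}{1+q},\qquad
\frac{\Var T_n}{n}\to\sigma^2,\qquad
\frac{T_n-n\mu}{\sqrt n}\xrightarrow{d}N(0,\sigma^2).
\]
The larger root $\alpha_0(\lambda)$ of $\alpha^2=p\e^{2\lambda}\alpha+q\e^\lambda(q+p\e^\lambda)$ satisfies $\ln\alpha_0(\lambda)=\mu\lambda+\sigma^2\lambda^2/2+O(\lambda^3)$ as $\lambda\to0$.
\end{thm}

Below, $T$ or $T^{(n)}$ is the number of tests of an arbitrary algorithm for $n$ items, and $p$ stays fixed as $n\to\infty$. The \emph{price} of variance $v$ is
\[
\Delta_n(v)=\inf\{\Mean T:\ \Var T\le v\}-E_n(p).
\]
Our main result bounds it in terms of the constant
\[
\sigma_*=\sqrt{\frac pq}\,\max\left\{\frac{1+q^2}{1+q},\ \frac25\log_2\frac1p-3\right\}.
\]

\begin{thm}\label{t:main}
Let $0<p<p_U$.
\begin{itemize}
\item[(i)] If $\Mean T^{(n)}\le E_n(p)+o(\sqrt n)$, then $\liminf_{n\to\infty} n^{-1}\Var T^{(n)}\ge\sigma_*^2$.
\item[(ii)] For every $\eps\in(0,1)$ there is $\eta=\eta(p,\eps)>0$ such that, for all $n$ and all $v\in[n\e^{-\eta n},n]$,
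\[
\Delta_n(v)\ge(1-\eps)\,\sigma_*\sqrt{n\ln(n/v)}-\sqrt n-2 .
\]
\end{itemize}
\end{thm}

\noindent This identifies the variances that can be reached at a vanishing price per item.

\begin{cor}\label{c:threshold}
Let $0<p<p_U$ and $v_n>0$. Then $\Delta_n(v_n)=o(n)$ if and only if $\liminf_{n\to\infty} n^{-1}\ln v_n\ge0$.
\end{cor}

\noindent The scale $\sqrt n$ also appears when algorithms are compared by quantiles. Let $t_n(a)$ be the least integer $t$ such that some algorithm has $\Prob(T>t)\le a$, and let $\Phi$ be the standard normal distribution function.

\begin{prop}\label{p:quantile}
For $0<p<p_U$ and $0<a<a'<1$,
\[
\liminf_{n\to\infty}\frac{t_n(a)-t_n(a')}{\sqrt n}\ge(1-\mu)\sqrt{\frac pq}\,\bigl(\Phi^{-1}(a')-\Phi^{-1}(a)\bigr)>0 .
\]
\end{prop}

\noindent On the interval of Yao and Hwang, Theorem \ref{t:main} has the right order.

\begin{thm}\label{t:sharp}
Let $1-\frac{\sqrt2}{2}\le p<p_U$ and $\tilde\sigma=\sqrt{pq}\,\bigl(1+(1+q)^{-2}\bigr)$. Then Theorem \ref{t:main} holds with $\tilde\sigma$ in place of $\sigma_*$. PTA satisfies the hypothesis of part (i), and $\tilde\sigma^2\ge0.95\,\sigma^2$. If $\ln(n/v_n)\to\infty$ and $\ln(n/v_n)=o(n)$, then
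\[
\tilde\sigma-o(1)\le\frac{\Delta_n(v_n)}{\sqrt{n\ln(n/v_n)}}\le\sqrt2\,\sigma+o(1),
\]
and a stopped PTA gives the upper bound.
\end{thm}

\noindent At the cutoff, $E_n(p_U)=n$ and $\sigma^2=2\sqrt5-4$. Here the description is complete.

\begin{thm}\label{t:cutoff}
Let $p=p_U$.
\begin{itemize}
\item[(i)] Every stopped PTA is optimal. The number of tests of any optimal algorithm has the same law as that of some stopped PTA.
\item[(ii)] For every optimal algorithm and every convex $f$, $\Mean f(T)\le\Mean f(T_n)$. In particular, PTA has the largest variance among optimal algorithms.
\item[(iii)] A law is the weak limit of $(T^{(n)}-n)/\sqrt n$ for some sequence of optimal algorithms if and only if it is the law of $B_\tau$, where $B$ is a standard Brownian motion with respect to some filtration and $\tau\le\sigma^2$ is a stopping time of that filtration.
\end{itemize}
For example, the uniform law on $[-\sigma\sqrt{\pi/2},\,\sigma\sqrt{\pi/2}]$ is such a limit.
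\end{thm}

\section{Discussion}\label{s:discussion}

\begin{itemize}
\item Below the cutoff, the exchange suggested in \cite{CS} is always possible, but its price is unbounded. Bounded variance can be bought with $o(n)$ extra tests and cannot be bought with $o(\sqrt{n\ln n})$. In the range of Theorem \ref{t:sharp}, an allowance of $o(\sqrt n)$ extra tests removes at most 5\% of the asymptotic variance of PTA.

\item The variance of optimal testing jumps at the cutoff. As $p\uparrow p_U$, the mean saving per item tends to zero, while $\sigma_*^2\to0.450\ldots$. Above $p_U$, individual testing is optimal and has variance zero. At $p_U$, Theorem \ref{t:cutoff} allows every variance from zero to that of PTA. In particular, the uniqueness of PTA quoted in \cite{CS} does not extend to this endpoint.

\item As $p\to0$, $\sigma_*^2$ has order $p\ln^2(1/p)$. This is the order of the varentropy $pq\log_2^2(q/p)$, which governs the fluctuations of optimal lossless codes \cite{KV}.

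\item The main step is Lemma \ref{l:slope}, a quantitative form of the monotonicity theorem of \cite{YH88}. It shows that an efficient algorithm must test defectives repeatedly, and then uses the standard device of dummy items to skip those tests. The comparison of neighbouring inputs in Lemma \ref{l:count} is in the spirit of \cite{Ungar}. The passage to the variance is the Hammersley--Chapman--Robbins inequality \cite{Hammersley,CR}. Proposition \ref{p:quantile} is analogous to Wilson's bound on the width of the satisfiability threshold \cite{Wilson}. The uniform example uses the embedding of Bass \cite{Bass}, whose running time was bounded by Ankirchner and Strack \cite{AS}. Lemma \ref{l:YH} is only a tool for Theorem \ref{t:sharp}, and no other result depends on it.

\item Two gaps remain. The constants for the price in Theorem \ref{t:sharp} differ by a factor of about $1.45$. For $p<1-\frac{\sqrt2}{2}$ we prove no upper bound on the variance of optimal algorithms, and our only upper bound on the price is the $o(n)$ of Corollary \ref{c:threshold}.
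\end{itemize}

\appendix
\section{Proofs}

Put $r=p/q$. An \emph{input} is the set $x$ of defectives, and its probability is $\Prob(x)=q^nr^{|x|}$. We write $x+i$ for $x\cup\{i\}$. Direct calculation gives
\begin{equation}\label{e:mu}
1-\mu=\frac{q^2(1-r-r^2)}{1+q},
\end{equation}
which is positive for $p<p_U$ and zero at $p_U$. Hence Theorem \ref{t:CS} gives
\begin{equation}\label{e:PTA}
E_n(p)\le\Mean T_n\le1+(n-1)\mu\qquad(n\ge1,\ p\le p_U).
\end{equation}

A deterministic algorithm is a finite binary tree with a pool $Q_u$ at each internal node $u$, in which different inputs reach different leaves. A randomized algorithm is a mixture of such trees. Call a tree \emph{reduced} if both answers are possible at every internal node and no pool contains an item of an earlier negative pool. Any tree can be reduced by omitting tests with foregone answers and then deleting such items from the pools. This does not increase $T$ on any input, so it leaves $T$ unchanged for an optimal tree. In a reduced tree, making items of $Q_u$ defective changes no answer before $u$. Thus
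\begin{equation}\label{e:up}
x\text{ reaches }u,\quad A\subseteq Q_u\quad\Longrightarrow\quad x\cup A\text{ reaches }u.
\end{equation}

Fix a reduced tree. A \emph{visit} is a pair $(x,u)$ such that $x$ reaches the internal node $u$. Its \emph{weight} is $\Prob(x)$ and its \emph{multiplicity} is $|x\cap Q_u|$. Visits of multiplicity zero are \emph{negative}. Define the following total weights:
\begin{itemize}
\item $N_k$, of the negative visits with $|Q_u|=k$;
\item $Y_1$ and $Y_2$, of the visits of multiplicity one and at least two, respectively;
\item $Z$, of the visits $(y,u)$ of multiplicity at least two for which $y\setminus Q_u$ does not reach $u$.
\end{itemize}
Then $\Mean T=\sum_kN_k+Y_1+Y_2$. Put $G=\sum_k(k-1)N_k$ and $g_k=k+r-(1+r)^k$, so that $g_1=0$ and $g_2=1-r-r^2$.

\begin{lem}\label{l:count}
In a reduced tree, $\sum_kkN_k=nq$, $Y_1\ge np+rG$ and $Y_2\ge r^2G$. Moreover,
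\begin{equation}\label{e:saving}
n-\Mean T\le\sum_kg_kN_k-Z\le g_2G .
\end{equation}
\end{lem}

\noindent\emph{Proof}. A good item $i$ of $x$ lies in a negative pool on the path of $x$, since otherwise $x$ and $x+i$ would reach the same leaf. That pool is unique because the tree is reduced. Hence $\sum_kkN_k=nq$.

Let $(x,u)$ be a negative visit with $|Q_u|=k$. By \eqref{e:up}, each input $x+i$ with $i\in Q_u$ reaches $u$ and takes the positive branch. Count the visits of $x+i$ at which $i$ is the only defective in the pool. One of them is at $u$. If there is none below $u$, then from that point $x+i$ answers every test as $x$ would. This can happen for at most one $i$, because two such inputs would reach the same leaf. We have therefore counted at least $2k-1$ visits, each of weight $r\Prob(x)$. A counted visit determines $i$, then $x$, and then $u$, as the node of the unique negative pool of $x$ containing $i$. So nothing is counted twice, and
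\[
Y_1\ge r\sum_k(2k-1)N_k=np+rG .
\]

By \eqref{e:up}, the visits counted in $Y_2$ but not in $Z$ are exactly the pairs $(x\cup A,u)$ with $(x,u)$ negative, $A\subseteq Q_u$ and $|A|\ge2$. Hence
\[
Y_2=Z+\sum_k\bigl((1+r)^k-1-kr\bigr)N_k\ge r^2G .
\]
Finally, $\sum_kN_k=nq-G$ gives $n-\Mean T\le(1-r)G-Y_2$. By the last display, the right side equals $\sum_kg_kN_k-Z$ and is at most $g_2G$. \qed

\begin{lem}\label{l:slope}
For $0<p<p_U$ and $\eps\in(0,1)$ there is $\eta_0>0$ such that, for all $n$ and all $p'\in[p,p+\eta_0]$,
\[
E_n(p')\ge E_n(p)+(1-\eps)\frac{\sigma_*}{\sqrt{pq}}\,n(p'-p)-2 .
\]
\end{lem}

\noindent\emph{Proof}. Put $\ell=\log_2(1/p)$ and $m(p)=\max\{3/(1+q),\ \frac25\ell-2\}$.

\step{Step 1: defectives are tested repeatedly} We show that, for every $p<p_U$, a reduced optimal tree satisfies
\begin{equation}\label{e:load}
Y_1+2Y_2\ge np\,m(p)-1 .
\end{equation}
By \eqref{e:PTA} and \eqref{e:saving}, $g_2G\ge(n-1)(1-\mu)$. Then \eqref{e:mu} gives $G\ge(n-1)q^2/(1+q)$, and Lemma \ref{l:count} yields
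\[
Y_1+2Y_2\ge np+(r+2r^2)G\ge np+(n-1)\frac{p(2-q)}{1+q}\ge\frac{3np}{1+q}-1 .
\]

For the other term of $m(p)$, we compare with binary splitting. Test $2^{\lceil\ell\rceil}$ unclassified items, or all of them if fewer remain. After a positive answer, find one defective by halving, and start again. On input $x$ this takes at most $np+1+(\lceil\ell\rceil+1)|x|$ tests. Hence $E_n(p)\le np(\ell+3)+1$.

Let $T_+$ be the number of positive tests of the optimal tree. The numbers $(1/3)^{T_+}(2/3)^{T-T_+}$ sum to one over its leaves, and the entropy of the input is at least $np\ell$ bits. Gibbs' inequality therefore gives
\[
np\ell\le\Mean T_++\log_2(3/2)\,\Mean T\le Y_1+Y_2+\tfrac35\bigl(np(\ell+3)+1\bigr).
\]
Thus $Y_1+Y_2\ge np(\frac25\ell-2)-1$, and \eqref{e:load} follows.

\step{Step 2: dummy defectives} Let $p<p'<p_U$ and $\delta=(p'-p)/q$. Given $n$ items of prevalence $p$, set each aside independently with probability $\delta$, and put a dummy known to be defective in its place. The resulting input $X'$ is binomial with prevalence $p'$. Run a reduced optimal tree for $p'$ on it, answering ``positive'' without a test whenever the pool contains a dummy. Then apply PTA to the items set aside. By \eqref{e:PTA}, this last part costs at most $1+\mu(p)n\delta$ tests on average.

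Given $X'$, the path in the tree is fixed, and each defective is a dummy independently with probability $\rho=\delta/p'\le1$. A visit of multiplicity one is skipped with probability $\rho$. A visit of larger multiplicity is skipped with probability at least $2\rho-\rho^2$. By \eqref{e:load} applied at $p'$, the mean number of skipped tests is at least
\[
\rho(1-\rho/2)\bigl(np'm(p')-1\bigr)\ge n\delta(1-\rho/2)m(p')-1 .
\]
We have built an algorithm for prevalence $p$, so
\[
E_n(p')-E_n(p)\ge\frac{n(p'-p)}{q}\Bigl[(1-\rho/2)m(p')-\mu(p)\Bigr]-2 .
\]
The bracket does not depend on $n$. As $p'\downarrow p$, it tends to $m(p)-\mu(p)\ge\sigma_*\sqrt{q/p}$, which proves the lemma. \qed

\pf{Theorem \ref{t:main}} Take $\eta_0$ from Lemma \ref{l:slope}, let $0\le\theta\le\eta_0\sqrt n$, and put $p'=p+\theta\sqrt{pq/n}$. Let $L$ be the likelihood ratio of the input under $p'$ with respect to $p$. Under $p$ it has mean one and variance $(1+\theta^2/n)^n-1\le\e^{\theta^2}-1$. For any algorithm of finite variance, randomized or not, the Cauchy--Schwarz inequality gives
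\[
E_n(p')-\Mean T\le\Mean(TL)-\Mean T\le\sqrt{(\e^{\theta^2}-1)\Var T}.
\]
Together with Lemma \ref{l:slope}, this yields
\begin{equation}\label{e:master}
\Mean T-E_n(p)\ge(1-\eps)\sigma_*\theta\sqrt n-2-\sqrt{(\e^{\theta^2}-1)\Var T}.
\end{equation}
In case (i), fix $\theta>0$ and let $n\to\infty$ to obtain
\[
\liminf_{n\to\infty}\frac{\Var T^{(n)}}{n}\ge(1-\eps)^2\sigma_*^2\frac{\theta^2}{\e^{\theta^2}-1}.
\]
Now let $\theta,\eps\to0$. For (ii), take $\eta=\eta_0^2$ and $\theta^2=\ln(n/v)$ in \eqref{e:master}. \qed

\pf{Corollary \ref{c:threshold}} Suppose $v_n\le\e^{-\gamma n}$ along a subsequence, where $\gamma>0$. We may assume $\gamma\le\eta(p,1/2)$. Theorem \ref{t:main}(ii) then gives $\Delta_n(v_n)\ge\Delta_n(n\e^{-\gamma n})=\Omega(n)$ along that subsequence.

Conversely, let $c=\inf_bE_b(p)/b$, so that $E_n(p)\ge nc$. Given $\eps>0$, choose $b$ with $E_b(p)\le b(c+\eps)$. Run an optimal tree on disjoint blocks of $b$ items and test the leftover items individually. If fewer than $t=\lceil n(c+2\eps)\rceil$ tests were used, add needless tests to reach $t$. The total is always $O(n)$. By Hoeffding's inequality, it differs from $t$ with exponentially small probability. So its mean is $t+o(1)$ and its variance is exponentially small. If $\liminf n^{-1}\ln v_n\ge0$, it follows that $\limsup\Delta_n(v_n)/n\le2\eps$. \qed

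\pf{Proposition \ref{p:quantile}} Fix $0<\theta<\Phi^{-1}(a')-\Phi^{-1}(a)$ and put $p'=p+\theta\sqrt{pq/n}$. Take an algorithm with $\Prob(T>t_n(a))\le a$ at prevalence $p$. By the Neyman--Pearson lemma and the central limit theorem for the number of defectives, this event has probability at most $\Phi(\Phi^{-1}(a)+\theta)+o(1)$ at prevalence $p'$. The limit is less than $a'$.

Apply the construction in Step 2 of Lemma \ref{l:slope} to this algorithm. The number $D$ of dummies satisfies $D/\sqrt n\to\theta\sqrt{p/q}$ in probability. In any correct algorithm, each defective is the only defective of some tested pool, since otherwise removing it would change no answer. So at least $D$ tests are skipped. By Theorem \ref{t:CS}, the items set aside cost $\mu D+o(\sqrt n)$ tests in probability. Therefore
\[
t_n(a')\le t_n(a)-(1-\mu)\theta\sqrt{np/q}+o(\sqrt n).
\]
Let $\theta$ increase to $\Phi^{-1}(a')-\Phi^{-1}(a)$. \qed

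\medskip
To bound the price from above, we need $E_n(p)$ up to an additive constant.

\begin{lem}\label{l:YH}
If $1-\frac{\sqrt2}{2}\le p\le p_U$, then $E_n(p)\ge n\mu$.
\end{lem}

\noindent\emph{Proof}. We first show that every reduced tree satisfies
\begin{equation}\label{e:link}
r\sum_{k\ge2}N_k\le N_1+(2+1/r)Z .
\end{equation}
Let $(x,u)$ be a negative visit with $|Q_u|\ge2$. The inputs $x+i$, $i\in Q_u$, all take the positive branch at $u$. They first separate at a node whose pool meets $Q_u$ and misses $x$. So their common path has a first node $w$ below $u$ with
\[
Q_w\cap Q_u\ne\varnothing,\qquad|Q_w\cap x|\le1 .
\]
Choose $i\in Q_w\cap Q_u$. There are two cases.

Suppose $Q_w=\{i\}$. Choose $j\in Q_u\setminus\{i\}$ and map $(x,u)$ to $(x+j,w)$, a visit of weight $r\Prob(x)$ counted in $N_1$. This map is injective. Indeed, let two different visits $(x,u)$ and $(x',u')$ have the same image $(y,w)$. Since $x=y\setminus Q_u$ and $x'=y\setminus Q_{u'}$, we have $u\ne u'$, and we may assume that $u'$ lies between $u$ and $w$. But $i\in Q_{u'}\cap Q_u$ and $|Q_{u'}\cap x|\le|Q_{u'}\cap y|=1$, contrary to the choice of $w$. So the visits in this case have total weight at most $N_1/r$.

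Suppose $|Q_w|\ge2$. Put $y=x+i$ if $Q_w$ meets $x$. Otherwise put $y=x+i+j$ for some $j\in Q_w\setminus\{i\}$. By \eqref{e:up}, $(y,w)$ is a visit, and its multiplicity is two. It is counted in $Z$, because $y\setminus Q_w$ misses $Q_u$ and so cannot reach $w$. Given $(y,w)$, the input $x$ arises by deleting one or both elements of $y\cap Q_w$. The node $u$ is then the one where $x$ leaves the path to $w$. So the visits in this case have total weight at most $(2/r+1/r^2)Z$. This proves \eqref{e:link}.

In the given range, $r\ge\sqrt2-1$, so $r(k+r)\ge1$ for $k\ge2$. It follows that $g_k/(k+r)=1-(1+r)^k/(k+r)$ is non-increasing for $k\ge2$. Thus $g_k\le\beta(k+r)$ for $k\ge2$, where $\beta=g_2/(2+r)\in[0,3-2\sqrt2]$. Also $\beta(2+1/r)\le(3-2\sqrt2)(3+\sqrt2)<1$. By \eqref{e:saving}, \eqref{e:link} and \eqref{e:mu},
\[
n-\Mean T\le\beta\Bigl(\sum_{k\ge2}kN_k+N_1+(2+1/r)Z\Bigr)-Z\le\beta nq=n(1-\mu),
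\]
as required. \qed

\pf{Theorem \ref{t:sharp}}

\step{Step 1: lower bounds} By Lemma \ref{l:YH} and \eqref{e:PTA}, $n\mu\le E_n(p)\le\Mean T_n\le n\mu+1$. The function $\mu(p)=p+1/(2-p)$ is convex with derivative $\tilde\sigma/\sqrt{pq}$. Hence, for $p\le p'\le p_U$,
\[
E_n(p')\ge E_n(p)+\frac{\tilde\sigma}{\sqrt{pq}}\,n(p'-p)-1 .
\]
This replaces Lemma \ref{l:slope} in the proof of Theorem \ref{t:main}. With $z=1+q$,
\[
\frac{\tilde\sigma^2}{\sigma^2}=1-\frac{z-1}{z^4+2z^2+z}\ge0.95,
\]
because $z^4+2z^2-19z+20$ is positive at $z=1.6$ and increasing for $z\ge1.6$.

\step{Step 2: upper bound} Fix $b>\sigma^2$ and put
\[
\theta=\sqrt{2\ln(n/v_n)},\qquad\lambda=\frac{\theta}{\sqrt{bn}},\qquad t=\bigl\lceil n\mu+\theta\sqrt{bn}\,\bigr\rceil .
\]
Then $\theta\to\infty$, $\lambda\to0$, and $t<n$ for large $n$. In each stage of PTA, the number of classified items minus the number of tests changes by at most one. Its final value is $n-T_n$. Switch to individual testing as soon as it equals $n-t$. The resulting stopped PTA uses exactly $t$ tests if it switches, and $T_n>t$ tests if it does not. So $0\le T-t\le(T_n-t)^+$.

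Conditioning on the first stage shows that $M_n=\Mean\e^{\lambda T_n}$ satisfies
\[
M_n=p\e^{2\lambda}M_{n-1}+q\e^\lambda(q+p\e^\lambda)M_{n-2},\qquad M_0=1,\quad M_1=\e^\lambda .
\]
Since $\alpha_0(\lambda)\ge1$, induction gives $M_n\le\e^\lambda\alpha_0(\lambda)^n$. By Theorem \ref{t:CS}, this is at most $2\exp(n\mu\lambda+bn\lambda^2/2)$ for small $\lambda$. Using $(y^+)^2\le\lambda^{-2}\e^{\lambda y}$, we get, for large $n$,
\[
\Var T\le\Mean(T-t)^2\le\frac{2bn}{\theta^2}\,\e^{-\theta^2/2}=\frac{2b}{\theta^2}\,v_n\le v_n .
\]
Also $\Mean T\le t+\sqrt{v_n}$. Hence $\Delta_n(v_n)\le\theta\sqrt{bn}+\sqrt{v_n}+1$, and it remains to let $b\downarrow\sigma^2$. \qed

\pf{Theorem \ref{t:cutoff}} Now $q^2=p$. Let $\xi_j$ be the number of tests minus the number of items classified in the $j$th stage of PTA. We regard $\xi_1,\xi_2,\ldots$ as an infinite i.i.d.\ sequence, with values $-1,0,1$ taken with probabilities $p,pq,p$. Stage $j$ classifies $a_j$ items, where $a_j=1$ if $\xi_j=1$ and $a_j=2$ otherwise. Put
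\[
S_j=\xi_1+\dots+\xi_j,\qquad\nu_n=\min\{j\ge0:\ a_1+\dots+a_j\ge n-1\}.
\]
Then $T_n=n+S_{\nu_n}$. A stopped PTA uses $n+S_J$ tests, where $J\le\nu_n$ is a stopping time of the filtration generated by the $\xi_j$ and an independent seed. Every such $J$ defines a stopped PTA, and optional stopping shows that its mean is $n$.

\step{Step 1: the optimal trees} Here $g_1=g_2=0$, and $g_k<0$ for $k\ge3$ by strict concavity. By \eqref{e:saving}, $E_n(p)=n$, so every stopped PTA is optimal. The same inequality shows that a reduced optimal tree has $Z=0$ and $N_k=0$ for $k\ge3$. A negative answer is possible at each internal node, so all pools have at most two items.

We claim that the inputs reaching any node of such a tree are described as follows. Some items are classified, some form disjoint pairs each known to contain a defective, and the rest are \emph{free}, that is, unconstrained. This holds at the root. Suppose it holds at $u$. The pool $Q_u$ contains no classified item, because the tree is reduced.

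Suppose $Q_u=\{i,j\}$ and $i$ belongs to one of the pairs, with partner $i'$. Then $j\ne i'$, since otherwise the answer is foregone. Some input $y$ reaching $u$ contains $i$ and $j$ but not $i'$. The input $y\setminus Q_u$ does not reach $u$, contradicting $Z=0$. So the pool is
\begin{itemize}
\item[(a)] one free item,
\item[(b)] two free items, or
\item[(c)] one member of a pair.
\end{itemize}
Each of these preserves the description, which proves the claim.

\step{Step 2: parts (i) and (ii)} An optimal algorithm is a mixture of optimal trees, which we may take to be reduced. Given the past, tests of types (a), (b), (c) are positive with probabilities $p$, $1-q^2$ and $p/(1-q^2)$. We can therefore generate its run as follows. A seed $U$, independent of the $\xi_j$, selects the tree and supplies the answers of type (a). The $j$th test of type (b) is negative exactly when $\xi_j=-1$. If it is positive, the later test of type (c) on that pair is positive exactly when $\xi_j=1$.

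Let $J$ be the number of tests of type (b). A test of type (a) classifies one item, and all pairs are eventually resolved, so $T=n+S_J$. Whether a $(j+1)$th test of type (b) occurs is determined by $U,\xi_1,\ldots,\xi_j$, so $J$ is a stopping time. When that test occurs, at least two items are free, and for each $i\le j$ the $i$th pair has removed at least $a_i$ items from the free set. Hence $a_1+\dots+a_j\le n-2$, which shows $J\le\nu_n$. This proves (i). By optional stopping, $S_J$ is a conditional expectation of $S_{\nu_n}$, and Jensen's inequality gives (ii).

\step{Step 3: embedding} By Skorokhod's embedding theorem \cite[Section 5.3]{MP}, a centred law of finite variance is the law of Brownian motion at a stopping time of its own filtration whose mean is that variance. Let $B$ be a Brownian motion with respect to a filtration $(\mathcal G_t)$. For each $n$, repeated use of this theorem gives stopping times $0=R_0\le R_1\le\cdots$ for which we may take $S_j=\sqrt n\,B_{R_j}$. The pair $(\xi_j,\,n(R_j-R_{j-1}))$ is independent of $\mathcal G_{R_{j-1}}$. Its law does not depend on $j$ or $n$, and its second coordinate has mean $2p$. Since $\Mean a_j=1+q$, the law of large numbers gives
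\begin{equation}\label{e:clock}
R_{\nu_n}\to\frac{2p}{1+q}=\sigma^2,\qquad\max_{j\le n}(R_j-R_{j-1})\to0\qquad\text{in probability}.
\end{equation}

\step{Step 4: part (iii)} Let $\tau\le\sigma^2$ be a stopping time of $(\mathcal G_t)$, and put $J=\min\{j:R_j\ge\tau\}\wedge\nu_n$. By \eqref{e:clock}, $R_J\to\tau$ and hence $S_J/\sqrt n\to B_\tau$ in probability. The event $\{J\le j\}$ belongs to $\mathcal G_{R_j}$, which is independent of $\xi_{j+1}$. So the law of $n+S_J$ is reproduced by the stopped PTA that switches after stage $j$ with probability $\Prob(J=j\mid J\ge j,\ \xi_1,\ldots,\xi_j)$. Thus the law of $B_\tau$ is a limit of the required kind.

Conversely, take a sequence of optimal algorithms for which $(T^{(n)}-n)/\sqrt n$ converges in law. Represent each as in Step 2, and include its seed in $\mathcal G_0$. Then $\tau_n=R_J\wedge\sigma^2$ is a stopping time. Since $J\le\nu_n$, \eqref{e:clock} gives $(T^{(n)}-n)/\sqrt n-B_{\tau_n}\to0$ in probability.

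We finish with the standard compactness argument for stopping times \cite{BC}. The pairs $(B,\tau_n)$ are tight, so a subsequence converges in law to some $(B',\tau)$ with $\tau\le\sigma^2$. Independence survives weak limits. Hence, for each $t$, the increments of $B'$ after $t$ are independent of $\bigl((B'_s)_{s\le t},\,\tau\wedge t\bigr)$. In the right-continuous filtration generated by these variables, $B'$ is a Brownian motion and $\tau$ is a stopping time. By the continuous mapping theorem, the limit law is that of $B'_\tau$.

\step{Step 5: the example} Let $W$ be a standard Brownian motion and put $f(z)=\sigma\sqrt{\pi/2}\,(2\Phi(z)-1)$. Then $f(W_1)$ has the stated uniform law, and $|f'|\le\sigma$. By It\^o's formula, the martingale $\Mean\bigl(f(W_1)\mid W_s,\ s\le t\bigr)$, $0\le t\le1$, has quadratic variation at most $\sigma^2$. It starts at zero, so the Dambis--Dubins--Schwarz time change represents $f(W_1)$ as $B_\tau$ with $\tau\le\sigma^2$. \qed

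\end{document}
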